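# Adaptive Use of SAM Minimizes Worst-Case Sharpness and Learns Quadratic Models at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

AE-SAM takes a sharpness-aware (SAM) update only when the stochastic gradient norm exceeds a running threshold. It was designed to save computation, yet it is reported to be more accurate than random switching, and often than SAM itself. We prove that the threshold changes what is being minimized. For overparameterized quadratic models trained with label noise, full, random and periodic use of SAM minimize the *average* sharpness of the training examples, whereas AE-SAM minimizes their *maximum* sharpness. It does so globally, in polynomially many steps, and with an arbitrarily small fraction of SAM updates. As a consequence, with $n$ samples in dimension $d$, AE-SAM attains risk $\tilde O(d/n)$ under every input distribution, which is minimax optimal up to logarithms. In the same training regime, full, random and periodic use of SAM can have risk $\Omega((d/n)^{1/3})$ at convergence, and $\Omega((d/n)^{1/2})$ even with the best early stopping.

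## 1 Introduction

Sharpness-aware minimization (Foret et al., 2021) often improves generalization, at the price of a second gradient in every step. A common remedy is to replace some SAM updates by ordinary empirical risk minimization (ERM) updates, either at random (Zhao et al., 2022) or periodically (Liu et al., 2022). Jiang et al. (2023) argue that this choice should depend on the loss landscape. Their algorithm, AE-SAM, uses SAM only when the squared stochastic gradient norm is unusually large. On CIFAR it outperforms random switching at equal cost, and it also outperforms SAM with half as many SAM updates.

Their convergence theorem cannot explain either observation, because its bound depends on the policy only through the fraction of SAM updates. Its proof moves the switching indicator outside the expectation over the mini-batch, which removes the correlation that makes the policy adaptive. This leaves open whether an adaptive policy finds better solutions than a policy that ignores the gradient.

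In this paper, we show that it can, by a polynomial factor. The starting point is a simple identity. Let $\ell$ be the loss on the current sample and $g=\nabla\ell$. To first order in the radius $\rho$, SAM adds $\rho\nabla^2\ell\,g$ to the gradient. If SAM is used only when $\|g\|^2\ge\tau$, then away from the threshold the added term is

$$\rho\,\mathbb I\{\|g\|^2\ge\tau\}\,\nabla^2\ell\,g=\frac\rho2\,\nabla\big(\|g\|^2-\tau\big)_+ .$$

A random policy rescales the penalty $\|g\|^2$, while a threshold turns it into a hinge. A penalty on the average lets the model become flatter on common examples by becoming sharp on rare ones and memorizing them. The hinge gives no reward for this exchange.

We make four contributions.

1. We identify the regularizer of threshold, random and periodic policies, and prove global convergence in polynomial time (Theorem 3.1).
2. We show that AE-SAM, with its moving averages and linear schedule, finds a near-interpolant of nearly minimal worst-case sharpness while rarely using SAM (Theorem 3.2).
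3. We prove that worst-case sharpness controls the risk at the minimax rate under every input distribution (Theorem 4.1 and Corollary 4.2).
4. We prove polynomially worse lower bounds for ERM, SAM, and random and periodic switching (Theorem 4.3).

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $x_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants.

## 2 Related Work

**Generalization and Flat Minima.** Minimizers of the Hessian trace recover low-rank matrices under Gaussian or restricted-isometry designs (Ding et al., 2022; Gatmiry et al., 2023). Label-noise SGD reduces this trace (Damian et al., 2021; Li et al., 2022). A recent preprint (arXiv:2612.13581) proves recovery by label-noise SGD in Gaussian matrix sensing, with a non-quantitative convergence argument. These results concern average sharpness, and their recovery guarantees require a specific design. Ours holds for every input distribution.

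**Matrix Norms.** In matrix completion, average sharpness corresponds to a weighted trace norm and worst-case sharpness to the max-norm. In that special case, Theorem 4.1 is essentially the known max-norm guarantee (Srebro and Shraibman, 2005; Foygel and Srebro, 2011). Our proof covers general inputs, for which bounded sharpness implies no bound on the weights. Foygel et al. (2011) found a cube-root rate for the weighted trace norm under arbitrary sampling, and their lower bound exhibits one bad empirical minimizer in a norm ball. This motivated Theorem 4.3, which applies to every flattest interpolant and to the training trajectories themselves.

**SAM and Its Efficient Variants.** Stochastic SAM is known to penalize averaged gradient norms or averaged curvature (Compagnoni et al., 2023; Wen et al., 2023). Its advantages over SGD have been proved in particular models (Andriushchenko and Flammarion, 2022; Chen et al., 2023). SS-SAM (Zhao et al., 2022), LookSAM (Liu et al., 2022) and AE-SAM (Jiang et al., 2023) reduce the number of SAM updates. We know of no earlier result that identifies the implicit bias of AE-SAM or separates it statistically from the other policies.

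## 3 Method

We first define the model and two sharpness measures (Section 3.1). We then describe the policies (Section 3.2) and determine what each converges to (Section 3.3). All proofs are given in Appendix A.

### 3.1 Sharpness Measure

An input is a symmetric $d\times d$ matrix $A$ with eigenvalues in $\{0,\pm1\}$, so that $A^3=A$. The parameter is a pair $w=(U,V)$ of $d\times d$ matrices, and

$$f(A;w)=\tfrac12\langle A,UU^\top-VV^\top\rangle .$$

Taking $A=xx^\top$ with $\|x\|=1$ gives a two-layer network with $2d$ quadratic neurons. Taking $A=xx'^\top+x'x^\top$ with $x,x'$ orthonormal gives bilinear sensing and matrix completion.

The *sharpness at $A$* is

$$s(A;w)=\|\nabla_wf(A;w)\|^2=\langle A^2,Q\rangle,\qquad Q=UU^\top+VV^\top .$$

The training set consists of $A_1,\dots,A_n$ with labels $y_i=f(A_i;w^*)$. Write $r_i=f(A_i;w)-y_i$, $s_i=s(A_i;w)$ and $\mathcal L(w)=\frac1{2n}\sum_ir_i^2$. The *average sharpness* is $\bar s=\frac1n\sum_is_i$, which equals $\operatorname{tr}\nabla^2\mathcal L$ at every interpolant. The *worst-case sharpness* is $\max_is_i$.

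Let $\kappa$ be the smallest nonzero eigenvalue of the Gram matrix $(\langle A_i,A_j\rangle)_{ij}$, with $\kappa=1$ if there is none. The quantities $\kappa$ and $\|w^*\|$ will affect hyperparameters and running time, but not the risk bounds.

### 3.2 Policies to Employ SAM

Training starts at $U=V=\alpha I$ with $\alpha>0$. At step $t$ we draw a uniform index $i_t$ and fresh label noise $\varepsilon_t$ with density $p(u)=(1-|u|)_+$, which has variance $1/6$. Put

$$\ell_t(w)=\tfrac12\big(f(A_{i_t};w)-y_{i_t}-\varepsilon_t\big)^2,\qquad g_t=\nabla\ell_t(w_t),\qquad S_t=\|g_t\|^2 .$$

At an interpolant, $6S_t$ is an unbiased estimate of the Hessian trace. The premise of AE-SAM, that $S_t$ measures sharpness, is therefore exact in this setting.

A policy chooses $\xi_t=1$ (SAM) or $\xi_t=0$ (ERM), and the update is

$$w_{t+1}=w_t-\eta\big[\nabla\ell_t(w_t+\xi_t\rho g_t)+\rho\omega w_t\big].\tag{1}$$

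The ascent step is unnormalized, as in Algorithm 1 of Jiang et al. (2023), and $\rho\omega>0$ is the weight decay. We take $\eta=\rho^{10}$, with $\rho^{-1/10}$ an integer. A *round* consists of $\rho^{-11.1}$ steps. To escape saddle points, after each round every weight receives an independent uniform perturbation from $[-\rho^5,\rho^5]$. All policies share these choices.

**Oblivious policies.** Either the $\xi_t$ are independent Bernoulli variables with deterministic means $q_t$ satisfying $|q_{t+1}-q_t|\le\rho^{14}$, or SAM is used at every $j$th step and $q_t=1/j$. This class contains ERM, SAM, SS-SAM and periodic switching. For these policies we set $\tau_t=0$.

**Threshold policies.** Here $\xi_t=\mathbb I\{S_t\ge\tau_t\}$, where $\tau_t\ge1$ is determined by the past and $|\tau_{t+1}-\tau_t|\le\rho^{14}$. For these policies we set $q_t=1$.

**AE-SAM.** The rule of Jiang et al. (2023) starts from $\mu_{-1}=0$ and $\sigma_{-1}^2=e^{-10}$, and sets

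$$\mu_t=\delta\mu_{t-1}+(1-\delta)S_t,\qquad \sigma_t^2=\delta\sigma_{t-1}^2+(1-\delta)(S_t-\mu_t)^2,\qquad \xi_t=\mathbb I\{S_t\ge\mu_t+c_t\sigma_t\}.$$

We use their linear schedule with endpoints $\lambda$ and $0$, that is, $c_t=\lambda(1-t/T)$. Suppose $(1-\delta)\lambda^2<1$. Substituting $S_t-\mu_t=\delta(S_t-\mu_{t-1})$ and squaring shows that $\xi_t=\mathbb I\{S_t\ge\tau_t\}$, where

$$\tau_t=\mu_{t-1}+c_t'\sigma_{t-1},\qquad c_t'=\frac{c_t}{\sqrt{\delta\,(1-(1-\delta)c_t^2)}} .\tag{2}$$

### 3.3 Convergence Analysis

Define

$$\mathcal R_t(w)=\frac{q_t}{2n}\sum_{i=1}^n\mathbb E_\varepsilon\big(\varepsilon^2s_i(w)-\tau_t\big)_++\frac\omega2\|w\|^2,\qquad \mathcal R_t^*=\min_{\mathcal L(w)=0}\mathcal R_t(w).$$

**Theorem 3.1.** *Let $\nu\in(0,1]$ and $P=n+d+\|w^*\|+\kappa^{-1}+\alpha+\alpha^{-1}+\omega+\omega^{-1}+\nu^{-1}$. There is a universal $C$ such that the following holds for $\rho\le P^{-C}$ and any oblivious or threshold policy, with probability at least $1-\rho$. For all $t\le\exp(\rho^{-1/40})$, the norm $\|w_t\|$ is at most a fixed power of $P$. If also $t\ge\rho^{-13.7}$, then*

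$$\mathcal L(w_t)+\rho\,\mathcal R_t(w_t)\le\rho\,(\mathcal R_t^*+\nu).\tag{3}$$

For an oblivious policy, $\mathcal R_t=q_t\bar s/12+\omega\|w\|^2/2$, so the fraction of SAM updates only sets the weight of the average sharpness. For a threshold policy, examples with $s_i\le\tau_t$ are not penalized at all. The threshold thus acts as a cap on every $s_i$, and the schedule of AE-SAM eventually lowers this cap.

**Theorem 3.2.** *Let $\Gamma\ge\max\{1,\max_is_i(w^*)\}$, let $\iota,\zeta\in(0,1)$, and let*

$$P_1\ge n+d+\|w^*\|+\Gamma+\kappa^{-1}+\alpha+\alpha^{-1}+\iota^{-1}+\zeta^{-1}.$$

*There are universal $C_1,C_2$ with the following property. Run AE-SAM with $\omega=P_1^{-10}$, $\lambda=P_1^{C_1}$, $\rho\le P_1^{-C_2}$, $\delta=1-\rho^{30}$ and $T=\rho^{-32}$. Stop at the first time $t_*$ with $\tau_{t_*}\le(1+\iota)\Gamma$. With probability at least $1-2\rho$, we have $t_*<T$ and*

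$$\max_i|r_i(w_{t_*})|\le n^{-1/2},\qquad \max_is_i(w_{t_*})\le(1+3\iota)\Gamma,\qquad \frac1{t_*}\sum_{t<t_*}\xi_t\le\zeta .$$

Any interpolant may serve as $w^*$. In particular, if the least worst-case sharpness of an interpolant is $\Gamma\ge1$, then AE-SAM attains it within a factor $1+3\iota$.

## 4 Generalization

**Setup.** The inputs are now i.i.d. from an arbitrary distribution, and $s(A;w^*)\le\Gamma$ almost surely for some $\Gamma\ge1$. The risk is

$$\mathcal E(w)=\mathbb E_A\min\big\{1,\,(f(A;w)-f(A;w^*))^2\big\}.$$

Since the loss is truncated, our lower bounds cannot come from a few very large predictions.

### 4.1 The Adaptive Policy

**Theorem 4.1.** *Let $\Lambda\ge1$, $n\ge2$ and $\beta\in(0,1)$. With probability at least $1-\beta$, every $w$ with $\max_i|r_i|\le n^{-1/2}$ and $\max_is_i\le\Lambda$ satisfies*

$$\mathcal E(w)\le C\,\frac{\Lambda^2d\log(2d)\log^3n+\log(1/\beta)}{n}.$$

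The model has $2d^2$ parameters, and the theorem places no bound on their size.

**Corollary 4.2.** *For every $\zeta\in(0,1)$, AE-SAM as in Theorem 3.2 with $\iota=1/3$ uses at most a fraction $\zeta$ of SAM updates and achieves*

$$\mathcal E(w_{t_*})\le C\,\frac{\Gamma^2d\log(2d)\log^3n+\log(1/\beta)}{n}$$

*with probability at least $1-\beta-2\rho$. Conversely, if $2\le\Gamma\le\sqrt d$ and $n\ge\Gamma^2d$, then every learning algorithm has expected risk at least $c\Gamma^2d/n$ on some instance.*

### 4.2 Oblivious Policies

**Theorem 4.3.** *There are universal $c,d_0>0$ with the following property. Let $d\ge d_0$ and $\pi\in(0,\frac14]$ satisfy $d\le\pi n\le cd^2/\log d$. There is a bilinear sensing instance with a rank-one target and $\Gamma=2$ such that the following holds with probability at least $0.9$ over the sample. For $\alpha=1/20$, every $\omega>0$, all sufficiently small $\rho$ and every oblivious policy, with probability at least $1-\rho$:*

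*(a) if $\pi^3n\le cd$, then $\mathcal E(w_t)\ge\pi/16$ for all $\rho^{-13.7}\le t\le\exp(\rho^{-1/40})$;*

*(b) if $\pi^2n\le cd$, then $\mathcal E(w_t)\ge\pi/16$ for all $0\le t\le\exp(\rho^{-1/40})$.*

*In case (a), every interpolant of minimal Hessian trace also has risk at least $\pi/16$.*

**Results.** For $Cd\le n\le d^2$, take $\pi$ to be a small multiple of $(d/n)^{1/3}$ or of $(d/n)^{1/2}$. This gives the following comparison over instances with $\Gamma=2$.

| Method | Fraction of SAM updates | Worst-case risk |
|---|---|---|
| Oblivious policy, at convergence | any | $\Omega((d/n)^{1/3})$ |
| Oblivious policy, best stopping time | any | $\Omega((d/n)^{1/2})$ |
| **AE-SAM** | **arbitrarily small** | $\tilde O(d/n)$ |
| Any learning algorithm | not applicable | $\Omega(d/n)$ |

In this regime, no choice of switching probability, period, weight decay or stopping time lets an oblivious policy match AE-SAM.

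## 5 Conclusion

Switching on the gradient norm changes the objective of SAM from average to worst-case sharpness. For quadratic models, this makes AE-SAM minimax optimal up to logarithms at almost one gradient per step, while full, random and periodic use of SAM are polynomially suboptimal.

The analysis assumes batch size one, injected label noise, small occasional perturbations, no momentum, and a known upper bound $\Gamma$. The moving averages have a long memory, so the practical value $\delta=0.9$ is not covered, and the polynomial exponents are far from practical. The lower bounds concern the same small-step regime as the upper bound, and they do not cover the gradient reuse of LookSAM.

## References

- M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
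- S. Burer and R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, 2005.
- Z. Chen, J. Zhang, Y. Kou, X. Chen, C.-J. Hsieh, and Q. Gu. Why does sharpness-aware minimization generalize better than SGD? NeurIPS, 2023.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
- E. M. Compagnoni, L. Biggio, A. Orvieto, F. Proske, H. Kersting, and A. Lucchi. An SDE for modeling SAM: Theory and insights. ICML, 2023.
- A. Damian, T. Ma, and J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. arXiv:2203.03756, 2022.
- P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
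- R. Foygel, R. Salakhutdinov, O. Shamir, and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. arXiv:1106.4251, 2011.
- R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. COLT, 2011.
- K. Gatmiry et al. The inductive bias of flatness regularization for deep matrix factorization. arXiv:2306.13239, 2023.
- W. Jiang, H. Yang, Y. Zhang, and J. Kwok. An adaptive policy to employ sharpness-aware minimization. ICLR, 2023.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade, and M. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *Journal of the ACM*, 2021.
- Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.
- Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
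- Y. Liu, S. Mai, X. Chen, C.-J. Hsieh, and Y. You. Towards efficient and scalable sharpness-aware minimization. CVPR, 2022.
- J. Shawe-Taylor, P. Bartlett, R. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 1998.
- N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.
- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
- K. Wen, T. Ma, and Z. Li. How does sharpness-aware minimization minimize sharpness? ICLR, 2023.
- Y. Zhao, H. Zhang, and X. Hu. SS-SAM: Stochastic scheduled sharpness-aware minimization for efficiently training deep neural networks. arXiv preprint, 2022.

## A Proofs

### A.1 Proof of Theorem 3.1

We show that blocks of updates perform inexact gradient descent on a potential. We then use convexity in the Gram matrix of the weights, as in Burer and Monteiro (2005), and the "improve or localize" argument of Jin et al. (2021). The negative curvature at a saddle may be only of order $\rho$, so the gradient error must be $o(\rho^2)$. For this reason the potential includes a second-order correction.

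Identify $w$ with $W=\operatorname{diag}(U,V)$ and put $\hat A=\operatorname{diag}(A,-A)$. Then $\nabla f=\hat AW$ and $\nabla s=2\hat A^2W$. Define

$$a=\frac{\alpha^2\kappa}n,\qquad R_0=\|w_0\|+8\sqrt{\mathcal L(w_0)/a}+1,$$
$$K_1=(1+\omega)(R_0^2+\|w^*\|^2)+2,\qquad R^2=R_0^2+2K_1/\omega .$$

All estimates are taken on the ball $\|W\|\le R+1$, and we will show inductively that $\|w_t\|\le R$. Since $\mathcal R_t(w)\le(1+\omega)\|w\|^2$, we have $\mathcal R_t^*\le(1+\omega)\|w^*\|^2$. The minimizers defining $\mathcal R^*_t$ therefore lie in this ball.

The letter $K$ denotes a quantity bounded by a fixed power of $P$. It may change between occurrences and does not depend on $\rho$ or the policy. We choose $C$ so that $K\rho^{0.01}\le1$ for each of the finitely many $K$ that occur.

**Step 1: The potential.** Let $e=r_{i_t}-\varepsilon_t$, and let $f,s,\hat A$ refer to the sampled input. The perturbed point is $(I+\xi_t\rho e\hat A)W$. Because $\hat A^3=\hat A$, the noisy residual there is exactly $e'=e+\xi_t(\rho es+\rho^2e^2f)$. Hence (1) reads

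$$W_{t+1}=(I-\eta\hat G_t)W_t,\qquad \hat G_t=e'\hat A+\xi_t\rho ee'\hat A^2+\rho\omega I .$$

For policy parameters $(q,\tau)$ and $e=r-\varepsilon$, define

$$\varphi(r,s)=\mathbb E(e^2s-\tau)_+,\qquad \chi(r,s)=\partial_s\varphi=\mathbb E\big[e^2\,\mathbb I\{e^2s\ge\tau\}\big],$$
$$\psi_i(r,s)=\frac{r^2}2+\frac{q\rho}2\varphi(r,s)+q\rho^2\Big[y_ir\chi(0,s)+\frac12\int_0^su\chi(0,u)\,du\Big].$$

The potential is $F(W)=\frac1n\sum_i\psi_i(r_i,s_i)+\frac{\rho\omega}2\|W\|^2$. Its gradient is $G(W)W$, where

$$G(W)=\frac1n\sum_i\big(\partial_r\psi_i\,\hat A_i+2\partial_s\psi_i\,\hat A_i^2\big)+\rho\omega I .$$

The functions $\varphi$, $\partial_r\varphi$, $\chi$ and $\partial_s\chi(0,s)$ are $K$-Lipschitz in $(r,s)$, and also in $\tau$ on $\tau\ge1$. For $\tau=0$ they are polynomials. For $\tau\ge1$ they vanish unless $s\ge\tau/(1+|r|)^2$, and on that set $u=\sqrt{\tau/s}$ has derivatives bounded by $K$. The first three are integrals of polynomials against $p(r-e)$ over $|e|\ge u$, and the last equals $u^3p(u)/s$. The claim follows since $p$ is Lipschitz.

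Consequently $G$ is $K$-Lipschitz in $W$. Within either class of policies, $F$, $G$ and $\rho\mathcal R^*$ are $K\rho$-Lipschitz in $(q,\tau)$.

Fix $i_t=i$ and average over $\varepsilon_t$ and $\xi_t$, taking $q=\xi_t$ for a periodic policy. The coefficients of $\hat A_i$ and $\hat A_i^2$ in $\hat G_t$ become

$$r+\tfrac{q\rho}2\partial_r\varphi+q\rho^2(y_i+r)\chi(r,s)\qquad\text{and}\qquad q\rho\chi(r,s)+q\rho^2s\chi(r,s)+O(K\rho^3).$$

They differ from $\partial_r\psi_i$ and $2\partial_s\psi_i$ by at most $K(\rho^2|r|+\rho^3)$. Writing $\mathbb E_t$ for expectation given the past, we obtain

$$\|\mathbb E_t\hat G_t-G(W_t)\|\le K\big(\rho^2\sqrt{\mathcal L(W_t)}+\rho^3\big).$$

**Step 2: Removing the randomness.** Divide the steps into blocks of length $\rho^{-7}$, and let $h=\eta\rho^{-7}=\rho^3$. Consider a block that starts at $\|W\|\le R$. During it, $W$ moves by at most $Kh$ and $(q,\tau)$ by at most $\rho^7$.

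By Azuma's inequality applied entrywise, the block average of $\hat G_t-\mathbb E_t\hat G_t$ has norm at most $\rho^3$, except with probability $K\exp(-1/(K\rho))$. For a periodic policy, $G$ is affine in $q$ and the block average of $\xi_t$ is within $\rho^7$ of $q$. Also, $\prod_t(I-\eta\hat G_t)=I-\eta\sum_t\hat G_t+O(Kh^2)$. So the block maps $W$ to

$$W^+=\big(I-h(G(W)+E)\big)W,\qquad \|E\|\le K\big(\rho^2\sqrt{\mathcal L(W)}+\rho^3\big),\tag{4}$$

where $E$ is block diagonal.

After a perturbation, $\Pr(\sigma_{\min}(U)\le x)\le d^2x/\rho^5$, and likewise for $V$. Indeed, $\sigma_{\min}(U)\le x$ forces some row to lie within $x\sqrt d$ of the span of the others. A unit normal to that span has a coordinate of size at least $d^{-1/2}$, so its inner product with the row has conditional density at most $\sqrt d/(2\rho^5)$.

Take a union bound over $\exp(\rho^{-1/40})$ steps. With probability at least $1-\rho$, (4) holds for every such block, and after every perturbation

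$$\sigma_{\min}(W)\ge\exp(-\rho^{-0.05}).\tag{5}$$

The rest of the proof is deterministic.

**Step 3: Fitting the data.** Let $M=\frac1n\sum_ir_iA_i$. In (4) we have $G+E=\operatorname{diag}(M,-M)+O(K\rho)$, so each block changes $U^\top V$ by at most $Kh\rho$. While $\eta t\le\rho^{-1/2}$, no perturbation has occurred and $U^\top V=\alpha^2I+O(K\sqrt\rho)$. This gives $\|U^{-1}\|\le K$, and conjugating by $U^\top$ gives $VU^\top=\alpha^2I+O(K\sqrt\rho)$. Hence $Q\succeq UV^\top+VU^\top\succeq\alpha^2I$. The residual vector lies in the range of the Gram matrix, so

$$\|\nabla\mathcal L\|^2=\operatorname{tr}(MQM)\ge\alpha^2\|M\|^2\ge2a\mathcal L .$$

While $\mathcal L>\rho^{3/2}$, the $O(K\rho)$ error in the update direction is at most $\|\nabla\mathcal L\|/10$. Thus $\mathcal L^+\le\mathcal L-\frac h2\|\nabla\mathcal L\|^2$ and $\|W^+-W\|\le2h\|\nabla\mathcal L\|$. It follows that

$$\mathcal L^+\le(1-ha)\mathcal L,\qquad \|W^+-W\|\le8a^{-1/2}\big(\sqrt{\mathcal L}-\sqrt{\mathcal L^+}\big).\tag{6}$$

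Let $t_1$ be the first block endpoint with $\mathcal L\le\rho^{3/2}$. By induction, $\|w_t\|\le R_0$ up to $t_1$, and $\eta t_1\le K\log(1/\rho)<\rho^{-1/2}$.

We record a consequence for Appendix A.5. Gradient flow on $\mathcal L$ from $w_0$ conserves $U^\top V$ exactly. It therefore satisfies the continuous versions of (6) and converges to an interpolant $w_\infty$. On any fixed time interval, (4) converges to this flow as $\rho\to0$, by Grönwall's inequality. After that interval, the remaining length of the flow, and of the block sequence up to $t_1$, is at most $8\sqrt{\mathcal L/a}$. So for fixed data and $\omega$, uniformly over policies,

$$\max_{t\le t_1}\operatorname{dist}(w_t,\text{flow path})\to0\quad\text{and}\quad w_{t_1}\to w_\infty\qquad(\rho\to0).\tag{7}$$

**Step 4: Approximate descent.** Let $F^0=\mathcal L+\rho\mathcal R_t$. Suppose for now that

$$F^0\le K_1\rho,\tag{8}$$

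which holds at $t_1$ and implies $\|W\|\le R$. Then $|r_i|\le K\sqrt\rho$, so $\|E\|\le K\rho^{5/2}$ in (4).

Let $D=F-\rho\mathcal R_t^*$ and $\Delta=W^+-W$. Since $GW=-\Delta/h-EW$, smoothness gives

$$F(W^+)-F(W)\le-\frac{\|\Delta\|^2}h+\|EW\|\,\|\Delta\|+K\|\Delta\|^2\le-\frac{\|\Delta\|^2}{2h}+h\|EW\|^2 .$$

The change of $(q,\tau)$ during the block changes $D$ by at most $K\rho^8=Kh\rho^5$. Therefore

$$D^+\le D-\frac{\|\Delta\|^2}{2h}+Kh\rho^5.\tag{9}$$

A round has $J=\rho^{-4.1}$ blocks and duration $H=Jh=\rho^{-1.1}$. Over a round, the error terms in (9) and the final perturbation add at most $K\rho^{3.9}$ to $D$.

**Step 5: Progress in each round.** We claim that if a round other than the first starts with $D\ge\nu\rho/4$, then it decreases $D$ by at least $\rho^{3.5}/4$.

Let $W_{(0)},\dots,W_{(J)}$ be its block endpoints and let $G_0=G(W_{(0)})$. The function $F^0$ is convex in $X=WW^\top$. By (8) and $\partial_r\varphi(0,s)=0$,

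$$|F-F^0|\le K\rho^{3/2},\qquad \|G-2\nabla_XF^0\|\le K\rho^{3/2}.\tag{10}$$

Let $W^\circ$ attain $\mathcal R_t^*$. Convexity and (10) give

$$\big\langle G_0,\;W_{(0)}W_{(0)}^\top-W^\circ W^{\circ\top}\big\rangle\ge\nu\rho/4 .$$

Hence either $\|G_0W_{(0)}\|\ge\rho/K$, or $\gamma:=-\lambda_{\min}(G_0)\ge\rho/K$.

Suppose that $\|W_{(j)}-W_{(0)}\|\le\rho^{1.2}$ for all $j\le J$. Then $W_{(j+1)}=(I-hG_0-hE_j)W_{(j)}$ with $\|E_j\|\le K\rho^{1.2}$.

In the first case, summing over $j$ gives $\|W_{(J)}-W_{(0)}\|\ge H(\rho/K-K\rho^{1.2})>\rho^{1.2}$, a contradiction.

In the second case, $\|I-hG_0\|_{\rm op}=1+h\gamma$. Expanding the product gives

$$\Big\|\prod_j(I-hG_0-hE_j)-(I-hG_0)^J\Big\|_{\rm op}\le(1+h\gamma)^J\big(e^{HK\rho^{1.2}}-1\big)\le\tfrac12(1+h\gamma)^J .$$

So the product has operator norm at least $\frac12e^{H\gamma/2}$. By (5),

$$\|W_{(J)}\|\ge\tfrac12\exp\big(\rho^{-0.1}/K-\rho^{-0.05}\big)>R+1,$$

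again a contradiction.

Some endpoint is therefore farther than $\rho^{1.2}$ from $W_{(0)}$. By Cauchy–Schwarz, $\sum_j\|\Delta_j\|^2/(2h)\ge\rho^{2.4}/(2H)=\rho^{3.5}/2$. The claim follows from (9).

**Step 6: Conclusion.** Inside a block, $D$ and $F^0$ vary by at most $K\rho^3$. As long as (8) holds, Steps 4 and 5 thus give

$$D_t\le\max\{D_{t_1},\,\nu\rho/4\}+K\rho^3\qquad(t\ge t_1).\tag{11}$$

We have $D_{t_1}\le\rho(1+\omega)R_0^2+K\rho^{3/2}$, so (10) and (11) imply $F^0\le(K_1-1)\rho$. One more block or perturbation cannot violate (8). By induction, (8) and $\|w_t\|\le R$ hold throughout.

After at most $K\rho^{-2.5}$ rounds, which is fewer than $\rho^{-13.7}$ steps, some round starts with $D<\nu\rho/4$. From then on $D\le\nu\rho/2$, and (10) yields (3). ∎

### A.2 Proof of Theorem 3.2

Set $\nu=\iota^3/(600n)$, so that $\omega\|w^*\|^2/2\le\nu$. Let $R$ be the radius from Appendix A.1. When $\|w_t\|\le R$, we have

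$$S_t\le\bar S:=(R^2+\|w^*\|^2+1)^2R^2.$$

The number $\bar S\ge1$ is bounded by a fixed power of $P_1$ and does not depend on $\lambda$ or $\rho$. Choose $C_1$ so that

$$\lambda\ge2000\,\Gamma,\qquad \frac{12+2\log\bar S}{\lambda}+\frac1{\sqrt\lambda}\le\zeta ,$$

and then choose $C_2$ large. Put $N=1/(1-\delta)=\rho^{-30}$.

**AE-SAM is a threshold policy.** Freeze the threshold (2) at the first time that $t=t_*$, $t=T$ or $\|w_t\|>R$. Before that time, $\mu_t,\sigma_t\in[0,\bar S]$ and

$$|\mu_t-\mu_{t-1}|\le\frac{\bar S}N,\qquad |\sigma_t-\sigma_{t-1}|\le\frac{\bar S}{\sqrt N},\qquad c_t'\le2\lambda,\qquad |c'_{t+1}-c'_t|\le\frac{2\lambda}T .$$

Hence $|\tau_{t+1}-\tau_t|\le5\lambda\bar S\rho^{15}\le\rho^{14}$.

For $t\le N$ we have $\sigma_{t-1}^2\ge\delta^Ne^{-10}\ge e^{-12}$ and $c_t'\ge\lambda/2$, so $\tau_t>2\Gamma$. Thus $t_*>N$, and the frozen threshold is always at least $(1+\iota)\Gamma-\rho^{14}\ge\Gamma$. Theorem 3.1 applies to the frozen policy. On its event $\|w_t\|\le R$ throughout, so the frozen policy agrees with AE-SAM up to $\min\{t_*,T\}$.

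**The threshold caps the sharpness.** Since $\tau_t\ge\Gamma$ and $|\varepsilon|\le1$, the hinge terms vanish at $w^*$. So $\mathcal R_t^*\le\nu$. For $t\ge\rho^{-13.7}$, (3) gives $\mathcal L(w_t)\le2\nu\rho$ and $\mathcal R_t(w_t)\le2\nu$.

Suppose that some $s_i>(1+\iota)\tau_t$. The event $|\varepsilon|\ge1-\iota/8$ has probability $\iota^2/64$, and on it $\varepsilon^2s_i-\tau_t\ge\iota/2$. Then $\mathcal R_t\ge\iota^3/(256n)>2\nu$, which is impossible. Therefore

$$\max_is_i(w_t)\le(1+\iota)\tau_t,\qquad \max_ir_i(w_t)^2\le4n\nu\rho\le1/n .\tag{12}$$

At $t=t_*$ these give the first two claims of the theorem.

**The run stops.** Suppose $t_*\ge T$, and consider the last $N'=\rho^{-31}$ steps. There $c_t'\le2\lambda\rho$, so $\tau_t\le\mu_{t-1}+\frac14$. By (12),

$$\mathbb E_tS_t=\frac1n\sum_i\Big(r_i^2+\frac16\Big)s_i\le2\tau_t\Big(2\mathcal L+\frac16\Big)\le\frac{\tau_t}2 .$$

Since $\tau_t\ge1$, it follows that $\mathbb E_tS_t-\mu_{t-1}\le-\frac14$. Apply Azuma's inequality to the differences $(S_t-\mathbb E_tS_t)\,\mathbb I\{\|w_t\|\le R\}$. Outside an event of probability $\rho$, the sum of $S_t-\mu_{t-1}$ over these steps is at most $-N'/8$.

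This sum equals $N(\mu_{T-1}-\mu_{T-N'-1})\ge-N\bar S$. Since $N'/N=1/\rho>8\bar S$, we have a contradiction.

**SAM is rarely used.** We always have $\sigma_t^2\ge\delta\sigma_{t-1}^2$. If $\xi_t=1$, then $(S_t-\mu_t)^2\ge c_t^2\sigma_t^2$, and so $(1-c_t^2/N)\sigma_t^2\ge\delta\sigma_{t-1}^2$. In both cases,

$$\log\sigma_t^2-\log\sigma_{t-1}^2\ge\frac{\xi_tc_t^2-2}N .$$

Summing and using $t_*>N$ gives $\sum_{t<t_*}\xi_tc_t^2\le(12+2\log\bar S)\,t_*$. Hence SAM updates with $c_t\ge\sqrt\lambda$ make up at most a fraction $(12+2\log\bar S)/\lambda$ of the run. Steps with $c_t<\sqrt\lambda$ satisfy $t>(1-\lambda^{-1/2})t_*$, so they make up at most a fraction $\lambda^{-1/2}$. ∎

### A.3 Proof of Theorem 4.1

A function class *$\frac1{32}$-shatters* points $A_1,\dots,A_m$ if there are levels $b_i$ such that, for each $z\in\{\pm1\}^m$, some $g$ in the class has $z_i(g(A_i)-b_i)\ge\frac1{32}$ for all $i$. We use two published results.

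**Lemma A.1** (Shawe-Taylor et al., 1998; see also Anthony and Bartlett, 1999). *Suppose a class of $[0,1]$-valued functions $\frac1{32}$-shatters at most $m_0\ge1$ points. With probability at least $1-\beta$ over $n\ge2$ i.i.d. points, every $g$ in the class that vanishes on the sample satisfies $\Pr(g=1)\le C(m_0\log^2n+\log(1/\beta))/n$.*

**Lemma A.2** (Tropp, 2015). *For symmetric $d\times d$ matrices $N_i$ and independent uniform signs $z_i$,*

$$\mathbb E\Big\|\sum_iz_iN_i\Big\|_{\rm op}\le\Big(2\log(2d)\,\Big\|\sum_iN_i^2\Big\|_{\rm op}\Big)^{1/2}.$$

For $\gamma\in(0,1]$, let $g_w(A)$ be the projection onto $[0,1]$ of

$$\max\Big\{\frac{|f(A;w)-f(A;w^*)|}\gamma-1,\ \frac{s(A;w)}\Lambda-1\Big\}.$$

**Lemma A.3.** *The class $\{g_w\}$, with $w$ unrestricted, $\frac1{32}$-shatters at most $C\Lambda^2\gamma^{-2}d\log(2d)$ points.*

*Proof.* Let $A_1,\dots,A_m$ be shattered, with levels $b_i\in[0,1]$ and parameters $w_z$. If $z_i=-1$, then $g_{w_z}(A_i)<1$ and so $s(A_i;w_z)\le2\Lambda$. Let $\Pi_i=A_i^2$, an orthogonal projection. Choose $\epsilon>0$ with $\epsilon\|w_z\|^2\le1$ for all $z$.

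We first reweight the points so that all have small leverage, adapting an idea of Cohen et al. (2015). On $(-\infty,0]^m$, the function

$$u\mapsto\log\det\Big(\epsilon I+\sum_ie^{u_i}\Pi_i\Big)-\frac{2d}m\sum_iu_i$$

is continuous and coercive. At a minimizer, put $v_i=e^{u_i}$ and $\Omega=\epsilon I+\sum_iv_i\Pi_i$. The optimality conditions give $v_i\operatorname{tr}(\Pi_i\Omega^{-1})\le2d/m$, with equality whenever $v_i<1$. These numbers sum to at most $d$, so at least half of the $v_i$ equal $1$.

Let $N_i$ be either $v_i\Omega^{-1/2}A_i\Omega^{-1/2}$ for all $i$, or $v_i\Omega^{-1/2}\Pi_i\Omega^{-1/2}$ for all $i$. Since $A_i=A_i\Pi_i$ and $v_i\Pi_i\Omega^{-1}\Pi_i\preceq\frac{2d}mI$, in both cases

$$\sum_iN_i^2\preceq\frac{2d}m\sum_iv_i\Omega^{-1/2}\Pi_i\Omega^{-1/2}\preceq\frac{2d}mI .$$

Let $Y_f(z)$ and $Y_s(z)$ be the operator norm of $\sum_iz_iN_i$ in the two cases. By Lemma A.2, each has mean at most $\vartheta=(4d\log(2d)/m)^{1/2}$. For every $w$,

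$$\Big|\sum_iz_iv_if(A_i;w)\Big|\le Y_f\,\langle Q,\Omega\rangle,\qquad \Big|\sum_iz_iv_is(A_i;w)\Big|\le Y_s\,\langle Q,\Omega\rangle.\tag{13}$$

We may assume $\vartheta\le\frac14$, as otherwise the lemma holds. Then $Y_s(z)\le\frac12$ with probability at least $\frac12$. For such $z$ and $w=w_z$,

$$\langle Q,\Omega\rangle\le1+2\sum_{z_i=-1}v_is(A_i;w)+\sum_iz_iv_is(A_i;w)\le1+4\Lambda m+\tfrac12\langle Q,\Omega\rangle .$$

So $w_z$ lies in the fixed set $\mathcal W=\{w:\langle Q,\Omega\rangle\le10\Lambda m\}$.

Let $Z=\sup_{w\in\mathcal W}\sum_iz_iv_i(g_w(A_i)-b_i)$. We have just shown that $Z\ge m/64$ with probability at least $\frac12$. Taking $w=0$ shows that the negative part of $Z$ has mean at most $\sqrt m$. Thus $\mathbb EZ\ge m/128-\sqrt m$.

For an upper bound, apply the contraction inequality for Rademacher averages. It removes the projection and the absolute value. Through $\max\{x,y\}=\frac12(x+y+|x-y|)$, it also bounds the average of a maximum by the sum of the two averages. By (13),

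$$\mathbb EZ\le10\Lambda m\vartheta\,(\gamma^{-1}+\Lambda^{-1})\le20\Lambda m\vartheta/\gamma .$$

Comparing the two bounds proves the lemma. ∎

Now take $\gamma_j=2^jn^{-1/2}$ for $0\le j\le j_0=\lfloor\log_2\sqrt n\rfloor$. For $w$ as in the theorem and $\gamma=\gamma_j$, the function $g_w$ vanishes on the sample. It equals $1$ wherever the error $\mathrm{err}=|f(A;w)-f(A;w^*)|$ is at least $2\gamma_j$. By Lemmas A.1 and A.3, with probability at least $1-\beta$, for all such $w$ and all $j$,

$$\Pr(\mathrm{err}\ge2\gamma_j)\le\frac Cn\Big(\Lambda^2\gamma_j^{-2}d\log(2d)\log^2n+\log\frac{j_0+1}\beta\Big).$$

Finally, $\min\{1,\mathrm{err}^2\}\le\frac4n+\sum_j16\gamma_j^2\,\mathbb I\{\mathrm{err}\ge2\gamma_j\}$ and $\sum_j\gamma_j^2\le\frac43$. Taking expectations completes the proof. ∎

### A.4 Proof of Corollary 4.2

The upper bound follows from Theorem 3.2 and from Theorem 4.1 with $\Lambda=2\Gamma$.

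The lower bound is a standard unseen-entry argument. Let $k=\lfloor\Gamma^2/4\rfloor$ and let $Y$ be a uniform random sign matrix of size $(d-k)\times k$. Set $V^*=0$. Form the first $k$ columns of $U^*$ by stacking $k^{-1/4}Y$ on $k^{1/4}I_k$, and let its other columns be zero. The input $e_je_{d-k+l}^\top+e_{d-k+l}e_j^\top$ then has label $Y_{jl}$ and sharpness $2\sqrt k\le\Gamma$.

Give each of these $k(d-k)$ inputs probability $1/(2n)$, and put the remaining mass on $A=0$. Each is absent from the sample with probability at least $\frac12$. In that case its label is an independent sign, and any prediction has expected loss at least $\frac12$. The expected risk, averaged over $Y$, is at least $k(d-k)/(8n)\ge c\Gamma^2d/n$. ∎

### A.5 Proof of Theorem 4.3

**The instance.** Let $\theta=1/d$, $\bar\theta=\sqrt{1-\theta^2}$ and $k=\lfloor(d-4)/2\rfloor$. Fix two mutually orthogonal $k$-dimensional subspaces that are orthogonal to $e_1,\dots,e_4$. Write $A(x,x')=xx'^\top+x'x^\top$. With $B=UU^\top-VV^\top$, such an input has $f=x^\top Bx'$ and $s=x^\top Qx+x'^\top Qx'$. There are two kinds of inputs.

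- With probability $1-\pi$, the input is *common*. It is uniform over the four matrices $A(\bar\theta e_3\pm\theta e_j,\,e_4)$ with $j\in\{1,2\}$.
- With probability $\pi$, the input is *rare*. It equals $A(\bar\theta u+\theta z_1e_1,\ \bar\theta v+\theta z_2e_2)$, where $u,v$ are uniform unit vectors in the two subspaces and $z_1,z_2$ are uniform signs, all independent.

The target has $V^*=0$, and $U^*$ has the single nonzero column $(e_1+e_2)/\theta$. Common inputs have label $0$ and sharpness $1$. Rare inputs have label $z_1z_2$ and sharpness $2$.

Let $\Phi(w)=\theta^2(Q_{11}+Q_{22})$. For fixed $u,v$, the average of $z_1z_2f$ over the four sign patterns is $\theta^2B_{12}\le\Phi/2$. If $\Phi\le1$, one of the four patterns has error at least $\frac12$. Hence

$$\Phi(w)\le1\quad\Longrightarrow\quad\mathcal E(w)\ge\pi/16.\tag{14}$$

**The sample.** Let $m$ be the number of rare examples. For large $d_0$ and small $c$, the following hold together with probability at least $0.9$.

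1. Each common input has empirical frequency at least $\frac18$, and $\pi n/2\le m\le2\pi n$. In particular $m\ge k$.
2. The matrices $\sum_iu_iu_i^\top$ and $\sum_iv_iv_i^\top$ have operator norm at most $Cm/k$.
3. The Gram matrix $\mathcal G$ of the $m$ matrices $u_iv_i^\top$ satisfies $\mathcal G\succeq\frac12I$.

Item 1 follows from Chernoff's bound. Item 2 is the standard norm bound for independent sub-Gaussian rows (Vershynin, 2010, Theorem 5.39).

For item 3 we use Theorem 5.62 of the same work. For independent isotropic $a_1,\dots,a_m\in\mathbb R^N$ with $\|a_j\|^2=N\ge m$, it states that

$$\mathbb E\big\|N^{-1}(\langle a_i,a_j\rangle)_{ij}-I\big\|_{\rm op}\le C\sqrt{\frac{\mathfrak m\log m}N},\qquad \mathfrak m=\mathbb E\max_j\sum_{i\ne j}\frac{\langle a_i,a_j\rangle^2}N .$$

Take $a_i=k\,u_i\otimes v_i$ and $N=k^2$. Given $a_j$, the summands are independent with mean $1$ and second moment at most $9$. So $\mathfrak m\le m+\sqrt{m\cdot9m}=4m$, and item 3 follows from Markov's inequality.

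Item 1 gives $\bar s\ge\Phi/4$ for every $w$. Item 2 gives

$$\bar s(w)\le C(\theta^2+\pi/d)\,\|w\|^2\quad\text{if rows 3 and 4 of $U$ and $V$ vanish.}\tag{15}$$

Put $Z_t=q_t/48+\omega/(2\theta^2)$. Since $\|w\|^2\ge\Phi/\theta^2$, every oblivious policy has

$$\mathcal R_t(w)\ge Z_t\,\Phi(w).\tag{16}$$

Call $w$ *cheap* if $\bar s(w)\le\frac1{16}$ and $\|w\|^2\le d^2/4$. A cheap $w$ satisfies $\mathcal R_t(w)\le Z_t/4$ and $\Phi(w)\le\frac14$. We apply Theorem 3.1 with $\nu=\min\{1,\omega/(8\theta^2)\}$, so that $\nu\le Z_t/4$.

**Proof of (a).** We construct a cheap interpolant that memorizes the rare labels. By item 3, some $Y$ in the span of the $u_iv_i^\top$ satisfies $\bar\theta^2u_i^\top Yv_i=y_i$ for all rare $i$, with $\|Y\|\le C\sqrt m$. Write its singular value decomposition as $\sum_{l\le k}\gamma_la_lb_l^\top$. Let $V=0$, and let the nonzero columns of $U$ be $\sqrt{\gamma_l}\,(a_l+b_l)$.

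This $w$ fits all rare and common examples, and $\|w\|^2=2\sum_l\gamma_l\le C\sqrt{d\pi n}$. By (15),

$$\bar s(w)\le C\Big(\sqrt{\pi n/d^3}+\sqrt{\pi^3n/d}\Big).$$

So $w$ is cheap for small $c$ and large $d$, and $\mathcal R_t^*\le Z_t/4$. For $t\ge\rho^{-13.7}$, (3) and (16) give $\Phi(w_t)\le\frac12$, and (14) applies. An interpolant of minimal Hessian trace has $\bar s\le\frac1{16}$ and hence $\Phi\le\frac14$, so (14) applies to it too.

**Proof of (b).** The hypothesis implies that of (a), so it remains to treat $t\le\rho^{-13.7}$. We show that the whole gradient flow path from $w_0$ is cheap.

Consider the flow of the part of $\mathcal L$ that comes from rare examples. It leaves rows and columns 3 and 4 of $U$ and $V$ unchanged. Hence $Be_4=0$, and all common residuals stay zero. By uniqueness, this is the gradient flow of $\mathcal L$.

Along it $U^\top V=\alpha^2I$, so $Q\succeq2\alpha^2I$. Keeping only the two blocks of $M$ between the $k$-dimensional subspaces and using item 3, we get

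$$\|\nabla\mathcal L\|^2\ge2\alpha^2\|M\|^2\ge\frac{4\alpha^2\bar\theta^4}{n^2}\Big\|\sum_{i\text{ rare}}r_iu_iv_i^\top\Big\|^2\ge\frac{2\alpha^2}n\mathcal L .$$

Since $\mathcal L(w_0)=m/(2n)$, the path has length at most $C\sqrt m$. The function $\sqrt{\bar s}$ is a seminorm, and $\bar s(w_0)=4\alpha^2=\frac1{100}$. Applying (15) to $w-w_0$, every point $w$ of the path satisfies

$$\sqrt{\bar s(w)}\le\frac1{10}+C\sqrt{\frac{\pi n}{d^2}+\frac{\pi^2n}d}\le\frac14,\qquad \|w\|^2\le C(d+\pi n)\le\frac{d^2}4 .$$

Thus the path and its limit $w_\infty$ are cheap.

By (7), $\Phi(w_t)\le1$ for all $t\le t_1$ once $\rho$ is small. For $t_1\le t\le\rho^{-13.7}$ we have $|q_t-q_{t_1}|\le\rho^{0.3}$. Combining this with (7), (10), (11) and $\mathcal L(w_{t_1})\le\rho^{3/2}$ gives

$$\mathcal R_t(w_t)\le\max\{\mathcal R_t(w_\infty),\ \mathcal R_t^*+\nu\}+o(1)\le Z_t/2+o(1)$$

as $\rho\to0$, uniformly over these $t$ and over policies. Since $Z_t\ge\omega/(2\theta^2)>0$, (16) yields $\Phi(w_t)\le1$ for small $\rho$. The claim follows from (14). ∎
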